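# Stable Polygonal Bumps in Neural Fields

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how a circular bump can lose its symmetry in the two-dimensional Amari equation with Heaviside firing rate and a smooth Mexican-hat kernel, that is, a kernel which decreases to a single inhibitory minimum and then increases to zero. In the familiar scenario the elliptic mode becomes unstable first and the bump is destroyed. We determine which other modes can come first. The threefold mode never does, and each kernel admits only finitely many first modes. Conversely, for every $N$ we construct one kernel whose disc loses stability in each of the modes $n=2,4,5,\dots,N$, at different resting potentials. Each time it gives rise to a convex, nearly circular bump with $n$-fold symmetry, which is nonlinearly stable up to rigid motions. First modes other than $n=2$ require a bump radius between $1/2$ and $1/\sqrt2$ times the distance of strongest inhibition. They do not occur for differences of Gaussians.

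## 1 Introduction

Localized activity in a neural field (Amari 1977) is a standard model of short-term memory. In the plane the basic localized state is a disc (Taylor 1999, Werner and Richter 2001). Its spectrum under non-circular perturbations is known explicitly (Folias and Bressloff 2004, Doubrovinski and Herrmann 2007, Owen *et al.* 2007).

Doubrovinski and Herrmann (2007) asked what happens beyond the loss of stability. For a difference of Gaussians they found the modes $2,3,4,\dots$ to become unstable in turn, and their simulations showed no stable state nearby. By adding a global feedback term they could trap an elliptic bump numerically, whereas a three-lobed bump decayed through an elliptic perturbation.

Related studies report splitting and labyrinths (Owen *et al.* 2007, Coombes *et al.* 2012). An analysis of top-hat kernels gave partial support to the expectation that stable bumps are circular (Herrmann *et al.* 2005). Non-radial localized patterns have been computed for oscillating kernels (Laing and Troy 2003, Rankin *et al.* 2014).

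Mode selection has also been studied outside neuroscience. Particle potentials can be designed to have prescribed linear instabilities (von Brecht and Uminsky 2012). For power laws with short-range repulsion and long-range attraction, the reverse of our situation, the third mode can be the first to destabilize a ball (Bonacini *et al.* 2024).

Here we answer the question for the whole class of Mexican hats. A set of integers $n\ge2$ is contained in the set of first unstable modes of some kernel **if and only if it is finite and does not contain 3**. Moreover, the kernel can be chosen so that all these instabilities produce stable rounded polygons in the unmodified equation. To our knowledge neither the obstruction nor these stable branches have been established before. The longer calculations are collected in the Appendix. No proof relies on simulation.

## 2 The neural field equation

We consider

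$$\partial_tu(\mathbf r,t)=-u(\mathbf r,t)+\int_{\{u>0\}}w(|\mathbf r-\mathbf r'|)\,d\mathbf r'+h,\qquad \mathbf r\in\mathbb R^2. \tag{1}$$

We call $w$ a *Mexican hat* if $w(|\mathbf r|)$ is a Schwartz function, $w(0)>0$, and for some $r_*>0$

$$w'<0\ \text{ on }(0,r_*),\qquad w'>0\ \text{ on }(r_*,\infty).$$

The difference of Gaussians $Ke^{-kr^2}-Me^{-mr^2}$, with $K>M>0$ and $k>m>0$, is an example.

A *bump* is a stationary solution with $h<0$, with $\nabla u\neq0$ on $\{u=0\}$, and with a connected and simply connected active region. It is *stable* if all solutions starting close to it in $C_b^1(\mathbb R^2)$ remain close and converge exponentially to a translated and rotated copy of it. No symmetry is imposed on the perturbations.

A *disc* is a bump with a circular active region $B_R$. It has the form $u=U(r)-U(R)$, where $U=w*\mathbf 1_{B_R}$. Put

$$g(\varphi)=w\big(2R\sin\tfrac\varphi2\big),\qquad A_j=\int_0^\pi g(\varphi)\cos j\varphi\,d\varphi,\qquad d_j=A_1-A_j .$$

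The divergence theorem gives $U'(R)=-2RA_1$, so $A_1>0$. The eigenvalue of the $j$th angular mode is

$$\lambda_j=-d_j/A_1,\qquad j\ge0 \tag{2}$$

(Doubrovinski and Herrmann 2007; see also Appendix A.2).

A mode $n\ge2$ is *primary* for $w$ if some disc has $\lambda_n=0$ and $\lambda_j<0$ for all $j\ne1,n$. Let $h_n$ be the resting potential of that disc. We call the primary mode *supercritical* if the following also hold.

- For $h$ slightly below $h_n$ the disc is stable, and for $h$ slightly above $h_n$ it has $\lambda_n>0$.
- For every $h$ slightly above $h_n$ there is a stable, strictly convex bump whose symmetry group is exactly the dihedral group $D_n$. Its boundary is
$$r=R\big(1+a\cos n\theta+O(a^2)\big),\qquad a\sim C\sqrt{h-h_n},\quad C>0 .$$

Throughout we abbreviate

$$x=\cos\varphi,\qquad T=\tan\frac\varphi2,\qquad S_j(\varphi)=\sin\varphi-\frac{\sin j\varphi}{j}.$$

For $j\ge2$ we have $0<S_j\le2\sin\varphi$ on $(0,\pi)$.

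## 3 Stability

We begin with the restrictions that the shape of the kernel imposes on the spectrum.

**Theorem 1.** *Let $w$ be a Mexican hat. Every disc, of radius $R$, has the following properties.*

*(a) If $R\le r_*/2$, then $\lambda_n<0$ for all $n\ge2$.*

*(b) If $\lambda_3\ge0$, then $\lambda_2>0$.*

*(c) If $R\ge r_*/\sqrt2$ and $\lambda_n\ge0$ for some $n\ge3$, then $\lambda_2>0$.*

*The set of primary modes of $w$ is finite and does not contain $3$. For a difference of Gaussians it is contained in $\{2\}$.*

*Proof.* Integration by parts gives

$$d_n=\int_0^\pi S_n\,(-g')\,d\varphi .$$

If $2R\le r_*$, then $-g'>0$ on $(0,\pi)$, which proves (a).

Otherwise $-g'$ changes sign once, from positive to negative, at the angle $\varphi_*$ with $2R\sin(\varphi_*/2)=r_*$. With $\sigma_n=S_n/S_2$ we have

$$d_n-\sigma_n(\varphi_*)\,d_2=\int_0^\pi\big(\sigma_n(\varphi)-\sigma_n(\varphi_*)\big)\,S_2\,(-g')\,d\varphi . \tag{3}$$

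The function $\sigma_3=\frac43(1+\cos\varphi)$ is strictly decreasing. Hence (3) is positive for $n=3$, and (b) follows.

For every $n\ge3$, the function $\sigma_n$ decreases strictly on $(0,\pi/2]$ and does not exceed $\sigma_n(\pi/2)$ on $[\pi/2,\pi)$ (Appendix A.1). Hence (3) is positive whenever $\varphi_*\le\pi/2$. This proves (c).

Suppose that modes $n_k\to\infty$ are primary at radii $R_k$. By (a) and (c) we may assume $R_k\to R>0$. Then $A_1(R_k)=A_{n_k}(R_k)=O(1/n_k)$, so $A_j(R)\le0$ for all $j\ge0$. This contradicts $A_0+2\sum_{j\ge1}A_j=\pi w(0)>0$.

For a difference of Gaussians,

$$-g'=\sin\varphi\,(b_1e^{z_1x}-b_2e^{z_2x}),\qquad z_1>z_2>0,\quad b_1,b_2>0 .$$

By (c) we need only consider $R<r_*/\sqrt2$. Then $-g'(\pi/2)>0$, that is, $b_1>b_2$. The function $J(z)=\int_0^\pi S_n\sin\varphi\,e^{zx}\,d\varphi$ is positive and strictly convex. For $n\ge3$ we have $J'(0)=\frac12\int_0^\pi S_n\sin2\varphi\,d\varphi=0$, so $J$ increases for $z>0$. Therefore $d_n=b_1J(z_1)-b_2J(z_2)>0$. ∎

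Part (b) also limits what global feedback can achieve. Up to a shift of $h$, the modified equation of Doubrovinski and Herrmann replaces $w$ by $w+q$. This changes the self-adjoint eigenvalue problem of Appendix A.2 by an operator of rank one.

The eigenvalue $\lambda_2$ is double. Every bump sufficiently close to a disc with $\lambda_3\ge0$ therefore has at least two positive eigenvalues, and by the min-max principle one of them survives the modification. Thus **the three-lobed branch is linearly unstable near its onset, for every Mexican hat and every $q$.** This agrees with the elliptic decay seen in their simulation.

## 4 Modified kernels

We now keep equation (1) and vary the kernel within the class of Mexican hats.

**Theorem 2.** *For every $N\ge4$ there is a Mexican hat for which each $n\in\{2,4,5,\dots,N\}$ is a supercritical primary mode. The corresponding discs lie on one branch, along which $R$ increases with $h$.*

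### Three conditions

The direction of the bifurcation in mode $n$ depends on three numbers $G_0,G_2,H$, defined in Appendix A.2. They are linear in $w$ and continuous in $(w,R)\in C_b^2(\mathbb R^2)\times(0,\infty)$. We show there that $n$ is a supercritical primary mode if some disc satisfies:

1. $d_n=0$, $\ G_0>0$, and $\inf\{d_j:j\ge2,\ j\ne n\}>0$.
2. $d_0>0$.
3. $\Lambda:=H+G_2^2/d_{2n}+2G_0^2/d_0<0$.

For the step kernel $\mathbf 1_{\{r<s\}}$, with $s=2R\sin(\varphi/2)$ and $c=\cos n\varphi$, Appendix A.3 gives

$$\begin{aligned}
d_j&=S_j(\varphi)\quad(j\ge2),\qquad G_0=2T(x-c),\qquad G_2=G_0+2T\sin^2n\varphi,\\
H&=T(3+T^2)(1+c)^2-4nT^2(1+c)\sin n\varphi+2(1-c)^2\cot\varphi-4T(1+2x).
\end{aligned}\tag{4}$$

If $w$ is constant near $0$ and near $2R$, its coefficients are obtained by integrating (4) against $-w'(s)\,ds$ over $(0,2R)$. Since $R\,\partial_R\varphi=-2T$, such kernels satisfy

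$$R\,\partial_Rd_n=-G_0 .$$

Under condition 1, therefore, $d_n$ changes sign as a function of $R$. After a small change of the kernel we can restore $d_n=0$ by a small change of radius. The $d_j$ are equicontinuous in $R$, so the rest of condition 1 is retained.

### Proof of Theorem 2

We build the kernel in five steps. Every term added is nonincreasing for $r<1$ and nondecreasing for $r>1$.

*Step 1: an inhibitory ring.* Let $\psi\ge0$ be smooth, even, supported in $[-1,1]$, nonincreasing on $[0,1]$, and of integral one. Set

$$p(s)=\frac1{\varepsilon s^3}\,\psi\Big(\frac{s-1}\varepsilon\Big),\qquad v(r)=\int_r^\infty p(s)\,ds-\frac r2\,p(r). \tag{5}$$

Up to a factor, convolution with $v$ approximates the mean over the unit disc minus the mean over the unit circle. Since $v'=-(r^3p)'/(2r^2)$, the kernel has the required monotonicity.

For any entry $X(\varphi)$ of (4), integration by parts gives

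$$\int X\,(-v')\,ds=\int\big(X-T\,\partial_\varphi X\big)\,p\,ds . \tag{6}$$

In particular $d_j=\int f_j\,p\,ds$, where

$$f_j(\varphi)=T(1+\cos j\varphi)-\frac{\sin j\varphi}{j}. \tag{7}$$

Choose

$$\tau_n=\begin{cases}\pi-\pi/n,& n\text{ even},\\ \pi-2\pi/n,& n\ge5\text{ odd},\end{cases}\qquad R_n^0=\frac1{2\sin(\tau_n/2)} .$$

These radii are distinct and exceed $1/2$. We have $R_2^0=1/\sqrt2$, and $R_n^0<0.62$ for $n\ge4$.

Since $\cos n\tau_n=-1$, we have $f_n(\tau_n)=0$ and $f_n'(\tau_n)=1$. Hence $d_n$ vanishes at a radius $R_n=R_n^0+O(\varepsilon)$. Appendix A.4 shows that at this radius $\inf_{j\ge2,\,j\neq n}d_j>0$ for small $\varepsilon$.

Up to terms of second order in $\varphi-\tau_n$, the formulas (4) read

$$G_0=G_2=2\sin\varphi,\qquad H=\frac{8x^2+4x-4}{\sin\varphi}.$$

As $\varepsilon\to0$, (6) and (7) therefore give

$$G_0,\ G_2,\ d_{2n}\to2\tan\frac{\tau_n}2,\qquad H\to12\cot\tau_n .$$

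Consequently

$$H+\frac{G_2^2}{d_{2n}}\ \longrightarrow\ \frac{2(1+5\cos\tau_n)}{\sin\tau_n}.$$

For $n\ge4$ the limit is negative, because $\cos\tau_n\le\cos(3\pi/5)<-1/5$. Fix $\varepsilon$ so small that condition 1 holds for all $n\in\{2,4,\dots,N\}$, and

$$H+G_2^2/d_{2n}<0 \tag{8}$$

holds for $4\le n\le N$.

*Step 2: the elliptic mode.* Add a smooth nondecreasing function which equals $-\eta^2$ for $r\le2R_2-2\eta^2$ and vanishes for $r\ge2R_2-\eta^2$. At the radii $R_n$ with $n\ge4$ it acts as a constant and changes only $d_0$.

For $|R-R_2|\le\eta^2/4$, its derivative is supported where $\pi-\varphi$ and $1/T$ are of exact order $\eta$. By (4), it changes

- the $d_j$ by $O(\eta^3)$, uniformly in $j\ge2$;
- $G_0$ and $G_2$ by $O(\eta)$;
- $H$, for $n=2$, by a negative amount of exact order $1/\eta$, since the expression in (4) is $4T^3(1+o(1))$ there.

Before this addition, $d_2$ had opposite signs and size of order $\eta^2$ at $R_2\pm\eta^2/4$. It therefore still vanishes in between. For small $\eta$, condition 1 and (8) now hold for $n=2$ as well.

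*Step 3: broad inhibition.* Let $\zeta$ be smooth and nonincreasing, equal to $1$ on $[0,3]$ and to $0$ on $[4,\infty)$. Subtract $q_0\zeta(r)$ from the kernel. For $R\le1$ this raises $d_0$ by $\pi q_0$ and leaves the other coefficients unchanged. For large $q_0$ we obtain $d_0>0$ for all $R\in[\frac12,1]$, and (8) yields condition 3.

*Step 4: a central peak.* We have not yet ensured that the discs solve (1). This requires

$$U(R)>0,\qquad U'(R)<0,\qquad (R-r)\big(U(r)-U(R)\big)>0\quad\text{for }r\ne R. \tag{9}$$

Add $\delta^{-5/2}\zeta(r/\delta)$ to the kernel. Its contribution $U_\delta$ to $U$ is nonnegative and nonincreasing, being a convolution of two such radial functions. Uniformly for $R$ in compact subsets of $(0,\infty)$,

$$\delta^{1/2}U_\delta(R+\delta y)\ \longrightarrow\ \int_{\{z_1>y\}}\zeta(|\mathbf z|)\,d\mathbf z\qquad\text{in }C^1[-1,1].$$

The limit is positive and has negative derivative. Hence, for some $c_0>0$, we have $U_\delta(R)\ge c_0\delta^{-1/2}$ and $U_\delta'\le-c_0\delta^{-3/2}$ on $|r-R|\le\delta$. By monotonicity, $|U_\delta(r)-U_\delta(R)|\ge c_0\delta^{-1/2}$ outside that interval. The rest of $U$ is bounded in $C^1$ independently of $\delta$. So (9) holds for all $R\in[\frac12,1]$ when $\delta$ is small, and also $w(0)>0$.

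Each entry of (4) is $O(\varphi^3)$ as $\varphi\to0$, and so is the step value $d_0=\sin\varphi-\varphi$. The peak therefore changes $d_0,d_n,d_{2n},G_0,G_2,H$ by $O(\delta^{1/2})$. It decreases no $d_j$ with $j\ge2$. Conditions 1–3 persist at slightly shifted radii.

*Step 5: strict monotonicity.* Add a small positive multiple of $e^{1-2r^2}-2e^{-r^2}$, which is a Mexican hat with $r_*=1$. The sum is a Mexican hat. The inequalities (9) and $d_0>0$ persist on $[\frac12,1]$, and conditions 1–3 persist at nearby radii. Along this branch $h=-U(R)$ satisfies $dh/dR=2Rd_0>0$. ∎

### Sharpness of the range of radii

For every ratio $R/r_*\in(1/2,1/\sqrt2)$ there is a Mexican hat with a disc satisfying $\lambda_4>0>\lambda_2$. Thus neither constant in Theorem 1 can be improved.

Indeed, now $\pi/2<\varphi_*<\pi$. The ratio $\sigma_4=1+2x(1+x)$ is less than $1$ on $(\pi/2,\pi)$ and tends to $1$ at $\pi$. Choose $\varphi_1<\varphi_*<\varphi_2$ with $\sigma_4(\varphi_1)<\sigma_4(\varphi_2)$, and consider the top hat

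$$w=\mu_1\mathbf 1_{\{r<s_1\}}-\mu_2\mathbf 1_{\{r<s_2\}},\qquad s_i=2R\sin(\varphi_i/2),\quad \mu_i>0. \tag{10}$$

If $\mu_1S_2(\varphi_1)$ is slightly larger than $\mu_2S_2(\varphi_2)$, then $d_2>0>d_4$. It remains to smooth the steps and, after scaling to $r_*=1$, to apply Steps 4 and 5.

### An explicit example

For a single mode $n\ne2,3,5$, a top hat suffices, without a central peak or broad inhibition.

**Theorem 3.** *Let $n=4$ or $n\ge6$. Put $(\alpha,\beta)=(n-1,n+1)$ for even $n$, and $(\alpha,\beta)=(\frac{n-1}2,\frac{n+1}2)$ for odd $n$. Consider (10) with*

$$R=1,\qquad\varphi_1=\pi-\frac\pi\alpha,\qquad\varphi_2=\pi-\frac\pi\beta,\qquad\mu_1=\frac\beta{\sin\varphi_1},\qquad\mu_2=\frac\alpha{\sin\varphi_2}.$$

*Arbitrarily close to this kernel in $L^1(\mathbb R^2)$ there are Mexican hats for which $n$ is a supercritical primary mode.*

The proof is in Appendix A.5. For stable rounded squares, the kernel is approximately $0.67$ for $r<1.73$, equals about $-5.10$ for $1.73<r<1.90$, and vanishes beyond.

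## 5 The outcome of symmetry breaking

The elliptic mode is the only possible primary mode for large bumps and for differences of Gaussians. It always precedes the threefold mode. It need not precede any other mode, and the loss of circular symmetry need not destroy the bump.

In the field of Theorem 2 the disc is stable just below, and unstable just above, each of $N-2$ distinct resting potentials. The number of stability changes on a radially stable branch is therefore unbounded over the class of Mexican hats. The resting potential selects the symmetry of the new state, while its position and orientation remain free. An isotropic field can thus store an orientation without learning and without global feedback.

These results concern the neighbourhood of the discs. The polygons have small amplitude, and Theorem 1 does not exclude stable states with threefold symmetry that arise in other ways. We also leave open whether the elliptic mode can be supercritical for a difference of Gaussians.

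## A Appendix

### A.1 Comparison with the elliptic mode

Let $n\ge3$ and $\chi=\sin n\varphi/(n\sin\varphi)$. Then $\sigma_n=(1-\chi)/(1-x)$ is a nonconstant polynomial in $x$. To prove strict decrease on $(0,\pi/2]$ it is enough to show that $\sigma_n$ is nonincreasing there.

We have

$$\sigma_n=\frac1n\sum_m\Big(\frac{\sin(|m|\varphi/2)}{\sin(\varphi/2)}\Big)^2,\qquad m=-(n-1),-(n-3),\dots,n-1 .$$

For $\varphi\le2\pi/(n-1)$ each quotient is nonnegative. It is also a sum of nonincreasing functions $\cos(k\varphi/2)$ with $|k|<|m|$. This settles that range.

Now let $2\pi/(n-1)<\varphi\le\pi/2$. Then $n\sin\varphi>4$ and $|\chi|<1/4$. Logarithmic differentiation shows that $-\sigma_n'$ has the sign of

$$E=1+\cos n\varphi+x-(1+2x)\chi .$$

Since $1+\cos n\varphi\ge\frac12\sin^2n\varphi\ge2\chi^2$, we get $E\ge(x-\chi)(1-2\chi)$. This is nonnegative if $\chi\le x$.

Suppose $\chi>x$. Then $n$ is odd, because for even $n$ the bound $|\sin n\varphi|\le\frac n2|\sin2\varphi|$ gives $|\chi|\le|x|$. For odd $n$,

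$$|\cos n\varphi|\le nx<n\chi=\frac{\sin n\varphi}{\sin\varphi}.$$

As $x<1/4$, we have $\sin^2\varphi>15/16$, and so $\cos^2n\varphi<16/31<9/16$. Hence

$$E=(1+\cos n\varphi-\chi)+x(1-2\chi)>0 .$$

Finally let $\pi/2\le\varphi<\pi$. The inequality $\sigma_n(\varphi)\le\sigma_n(\pi/2)$ is equivalent to

$$\chi(\pi/2)-\chi(\varphi)\le\big(1-\chi(\pi/2)\big)|x| .$$

For even $n$ it follows from $|\chi|\le|x|$. For $n=4k+\iota$ with $\iota=\pm1$ it reads $\sin\iota\varphi-\sin n\varphi\le2k|\sin2\varphi|$. This holds because the left side equals $-2\cos((2k+\iota)\varphi)\sin2k\varphi$.

### A.2 Nearly circular solutions

*Expansion.* Write $r(\rho)=R\sqrt{1+2\rho}$, and let $\Omega_\rho$ be the region bounded by $z(\theta)=r(\rho(\theta))e^{i\theta}$. The area element is $R^2\,d\rho\,d\theta$. Put

$$W(\rho,\rho',\varphi)=w\big(|r(\rho)-r(\rho')e^{i\varphi}|\big).$$

The boundary value of $w*\mathbf 1_{\Omega_\rho}$ is

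$$F(\rho)(\theta)=U\big(r(\rho(\theta))\big)+R^2\int_{-\pi}^{\pi}\int_0^{\rho(\theta+\varphi)}W(\rho(\theta),y,\varphi)\,dy\,d\varphi .$$

The map $F$ is smooth near $0$ in $C^2(S^1)$.

Suppose that $F(\rho)+h=0$ with $(\rho,h)$ near $(0,h_n)$. Then $u=w*\mathbf 1_{\Omega_\rho}+h$ vanishes on $\partial\Omega_\rho$ and is $C_b^1$-close to the disc solution. Hence $\{u>0\}=\Omega_\rho$, and $u$ is a strictly convex bump.

Define $B_j,P_j,Q_j$ by the symmetric Taylor expansion

$$k_j(\rho,\rho'):=\int_0^\pi W\cos j\varphi\,d\varphi=A_j+B_j(\rho+\rho')+\tfrac12P_j(\rho^2+\rho'^2)+Q_j\rho\rho'+\dots$$

Let $A,B,P,Q$ be the corresponding Fourier multipliers. The divergence theorem gives

$$\frac d{d\rho}U(r(\rho))=-\frac{2R^2k_1(\rho,0)}{\sqrt{1+2\rho}} .$$

With $\hat h=(h-h_n)/(2R^2)$, the equation $F+h=0$ becomes

$$\begin{aligned}
0={}&\hat h+(A-A_1)\rho+\rho B\rho+\tfrac12B(\rho^2)-\tfrac12(B_1-A_1)\rho^2\\
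&+\tfrac12\rho^2P\rho+\tfrac16P(\rho^3)+\tfrac12\rho\,Q(\rho^2)-\tfrac16(P_1-2B_1+3A_1)\rho^3+O(\|\rho\|^4).
\end{aligned}$$

The coefficients used in Section 4 are

$$\begin{aligned}
G_0&=2B_n+B_0-B_1+A_1,\qquad G_2=2B_n+B_{2n}-B_1+A_1,\\
H&=4P_n+2Q_0+Q_{2n}-P_1+2B_1-3A_1 .
\end{aligned}\tag{11}$$

*Existence.* Assume conditions 1–3, and restrict to even functions of period $2\pi/n$. There $A-A_1$ is Fredholm of index zero, with kernel and cokernel spanned by $\cos n\theta$. Lyapunov–Schmidt reduction gives

$$\rho=a\cos n\theta+b_0+b_2\cos2n\theta+O(|a|^3+|a\hat h|+\hat h^2),$$

$$b_0=\frac{\hat h+a^2G_0/4}{d_0},\qquad b_2=\frac{a^2G_2}{4d_{2n}} .$$

The remaining equation is odd in $a$, by rotation through $\pi/n$. Its leading part is $a(G_0b_0+\frac12G_2b_2+\frac18Ha^2)$. It therefore reads

$$a\Big[\frac{G_0}{d_0}\hat h+\frac\Lambda8a^2+O(a^4+\hat h^2)\Big]=0 .$$

The solutions with $a=0$ are the discs. The others satisfy

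$$h(a)=h_n-\frac{R^2d_0\Lambda}{4G_0}\,a^2+O(a^4)>h_n .$$

Their symmetry group is exactly $D_n$, since a symmetry must fix the centroid and preserve the term $a\cos n\theta$.

Along the discs, the critical eigenvalue of $DF$ is $\gamma(h)=(G_0/d_0)(h-h_n)+O((h-h_n)^2)$. We use the principle of exchange of stability (Crandall and Rabinowitz 1973, Theorem 1.16). For a transversal bifurcation from a simple eigenvalue, it states that the small eigenvalue on the new branch has the sign of $-a\,h'(a)\,\gamma'(h_n)$. In our case this sign is negative.

*Spectrum.* For a bump $\bar u$ with active region $\Omega_\rho$, let

$$m(\theta)=-\partial_y\,\bar u\big(r(y)e^{i\theta}\big)\big|_{y=\rho(\theta)}>0 .$$

Let $\mathcal W$ be the integral operator on $S^1$ with symmetric kernel $R^2w(|z(\theta)-z(\theta')|)$. Then $DF(\rho)=\mathcal W-m$.

The evaluation $(u,\rho)\mapsto u\circ z$ is a $C^1$ map from $C_b^1\times C(S^1)$ to $C(S^1)$. By the implicit function theorem, the boundary of $\{u>0\}$ is a $C^1$ function of $u$ near $\bar u$. Thus (1) is an ordinary differential equation in $C_b^1$ with a $C^1$ right-hand side near $\bar u$. Its linearization is

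$$L\xi=-\xi+R^2\int_0^{2\pi}w(|\cdot-z(\theta)|)\,\frac{\xi(z(\theta))}{m(\theta)}\,d\theta .$$

The compact operator $L+1$ factors through restriction to the boundary. Reversing the two factors preserves nonzero eigenvalues and their Jordan structure. Apart from $-1$, the spectrum of $L$ is therefore that of the self-adjoint operator $m^{-1/2}DF(\rho)\,m^{-1/2}$, and its eigenvalues are semisimple. For a disc this gives (2).

We now drop the symmetry restriction. At $a=0$ the operator $DF$ on $L^2(S^1)$ has a four-dimensional kernel, from the modes $1$ and $n$. The rest of its spectrum is negative and bounded away from zero.

For small $a\neq0$, exactly four eigenvalues remain near zero. Three of them vanish, because two translations and the rotation act independently on a non-circular bump. The fourth is the negative eigenvalue found above. Hence $DF\le0$ with a three-dimensional kernel, and the same holds after conjugation by the weight $m^{-1/2}$ as above.

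*Nonlinear stability.* We apply the generalized principle of linearized stability (Prüss *et al.* 2009, Theorem 2.1 and Remarks 2.2) in the following form. Let an equilibrium of a $C^1$ vector field on a Banach space lie on a finite-dimensional $C^1$ manifold of equilibria. Suppose that the tangent space is the kernel of the linearization, that zero is semisimple, and that the remaining spectrum lies in the open left half-plane. Then nearby solutions remain close and converge exponentially to a point of the manifold.

These hypotheses hold for the orbit of $\bar u$ under rigid motions, which is smooth because $\bar u-h$ is a Schwartz function. They also hold for the discs with $h$ slightly below $h_n$.

### A.3 Step kernels

For $w=\mathbf 1_{\{r<s\}}$ with $s=2R\sin(\varphi/2)$, we have $k_j=\sin(j\Delta)/j$ and $k_0=\Delta$, where

$$\cos\Delta=\frac{x+\rho+\rho'}{\sqrt{(1+\rho+\rho')^2-(\rho-\rho')^2}} .$$

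Expansion gives

$$\Delta=\varphi-T(\rho+\rho')+\tfrac14T(3+T^2)(\rho+\rho')^2-\tfrac12\cot\varphi\,(\rho-\rho')^2+\dots$$

With $\Gamma=\frac12T(3+T^2)$ we obtain $A_1=\sin\varphi=T(1+x)$, $\ B_j=-T\cos j\varphi$, and

$$P_j=(\Gamma-\cot\varphi)\cos j\varphi-jT^2\sin j\varphi,\qquad Q_j=(\Gamma+\cot\varphi)\cos j\varphi-jT^2\sin j\varphi .$$

Insertion into (11) gives $G_0$ and $G_2$ as in (4), and

$$\begin{aligned}
H={}&2\Gamma(1+c)^2+2(1-c)^2\cot\varphi-4nT^2(1+c)\sin n\varphi\\
&-\Gamma(1+x)-(1-x)\cot\varphi+T^2\sin\varphi-2Tx-3\sin\varphi .
\end{aligned}$$

The second line equals

$$T\big[-(2+x)-x+(1-x)-2x-3(1+x)\big]=-4T(1+2x).$$

This proves (4).

A smooth kernel that is constant near $0$ and $2R$ equals $w(2R)+\int_0^{2R}\mathbf 1_{\{r<s\}}(-w'(s))\,ds$ at all distances involved. The constant contributes only to $A_0$. The expansion of $\Delta$ is uniform on the support of $w'$ in $(0,2R)$, which justifies integrating (4).

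### A.4 The spectrum of the ring kernel

Fix $n$ and write $\tau=\tau_n$. The fraction $\tau/\pi$ in lowest terms has odd numerator and denominator $n$. Hence $\cos j\tau=-1$ exactly when $j$ is an odd multiple of $n$. For all other $j\ge2$,

$$f_j(\tau)=(1+\cos j\tau)\Big(\tan\frac\tau2-\frac1j\tan\frac{j\tau}2\Big).$$

The vanishing of the second factor is the condition known from floating bodies and bicycle curves (Wegner 2003, Tabachnikov 2006).

The first factor takes finitely many positive values. Since $j\tau/2$ is a multiple of $\pi/(2n)$, we have $\tan(j\tau/2)\le\cot\frac\pi{2n}$. For even $n$ this bound equals $\tan(\tau/2)$. For odd $n\ge5$,

$$\cot\frac\pi{2n}=\Big(1+\frac1{\cos(\pi/n)}\Big)\tan\frac\tau2<3\tan\frac\tau2 ,$$

which covers $j\ge3$, while $\tan\tau<0$ covers $j=2$. Thus $f_j(\tau)\ge c_0>0$ for all $j\geq 2$ that are not odd multiples of $n$.

Now let $R=R_n$ and $y=\varphi-\tau$. In the variable $y$, the measure $p\,ds$ has mass $1+o(1)$, support in $|y|\le C\varepsilon$, and density at most $C/\varepsilon$. Constants may depend on $n$, but not on $j$ or $\varepsilon$. Choose a small $\kappa>0$, and then let $\varepsilon$ be small.

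*Case 1: $j\varepsilon\le\kappa$ and $j$ is not an odd multiple of $n$.* Since $|f_j'|\le Cj$, we have $f_j\ge c_0-C\kappa>0$ on the support.

*Case 2: $j\varepsilon\le\kappa$ and $j\ge3n$ is an odd multiple of $n$.* For $y\ne0$ in the support,

$$f_j-f_n=T(\cos ny-\cos jy)+\frac{\sin jy}j-\frac{\sin ny}n\ \ge\ c_1j^2y^2-j^2|y|^3>0 .$$

Hence $d_j>d_n=0$.

*Case 3: $j\varepsilon>\kappa$.* The part of the support where $1+\cos j\varphi<\nu$ has length at most

$$C\sqrt\nu\,(\varepsilon+1/j)\le C\sqrt\nu\,\varepsilon(1+1/\kappa).$$

For a small $\nu$ depending on $\kappa$, it carries at most half of the mass. By (7), $d_j\ge c_2\nu-C\varepsilon/\kappa>0$.

The first two cases contain finitely many $j$, and the last bound is uniform. Hence $\inf_{j\ge2,\,j\ne n}d_j>0$.

### A.5 Top-hat kernels

We prove Theorem 3. Put $y_i=\pi-\varphi_i$, so that $0<y_2<y_1\le\pi/3$. Then $\mu_i=\frac{\alpha\beta}\pi\,\frac{y_i}{\sin y_i}$, so $\mu_1>\mu_2$. Also $A_1=\beta-\alpha>0$. Both $(n-1)\varphi_1$ and $(n+1)\varphi_2$ are multiples of $2\pi$, which gives

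$$\cos n\varphi_i=\cos\varphi_i,\qquad\sin n\varphi_1=\sin\varphi_1,\qquad\sin n\varphi_2=-\sin\varphi_2 .$$

*The critical mode.* Let $X=\beta(1-\cos\varphi_1)$ and $Y=\alpha(1-\cos\varphi_2)$. From (4),

$$d_n=G_0=0,\qquad d_{2n}=\frac{X+Y}n,\qquad G_2=2(X-Y),\qquad H=-4n(X+Y).$$

Therefore

$$H+\frac{G_2^2}{d_{2n}}=-\frac{16nXY}{X+Y}<0 .$$

*The other angular modes.* Let $j\ge2$. If $S_j'\le0$ on $(\varphi_1,\varphi_2)$, then $d_j=\mu_1S_j(\varphi_1)-\mu_2S_j(\varphi_2)>0$.

Otherwise we use $S_j'(\pi-y)=\cos(jy-l\pi)-\cos y$, valid for any integer $l$ with $j+l$ odd. Positivity at some $y\in(y_2,y_1)$ gives $|j-l\pi/y|<1$ for such an $l\ge1$. Hence $l\alpha\le j\le l\beta$. Since $\alpha\varphi_1$ and $\beta\varphi_2$ are multiples of $\pi$,

$$jA_j=\beta\frac{\sin j\varphi_1}{\sin\varphi_1}-\alpha\frac{\sin j\varphi_2}{\sin\varphi_2}\ \le\ \beta(j-l\alpha)+\alpha(l\beta-j)=jA_1 .$$

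Equality requires $j-l\alpha\le1$ and $l\beta-j\le1$. This leaves only $j=n$ and, for odd $n$, the even member $j_*$ of $\{\alpha,\beta\}$. All other $d_j$ are positive, and $d_j\to A_1>0$.

*The radial mode.* The function $y(\pi-y)/\sin y$ decreases on $(0,\pi/2)$. Indeed, by the alternating series bound,

$$\frac1y-\cot y=\sum_{k\ge1}\Big(\frac1{k\pi-y}-\frac1{k\pi+y}\Big)<\frac1{\pi-y}.$$

Thus $A_0=\mu_1\varphi_1-\mu_2\varphi_2<0$. It follows that $d_0>0$ and $\Lambda<0$.

*The inequalities (9).* We have $U'=-\mu_1\ell_1+\mu_2\ell_2$, where $\ell_i$ is the length of the common chord of two circles:

$$\ell_i(r)=\frac1r\sqrt{\big((s_i+1)^2-r^2\big)\big(r^2-(s_i-1)^2\big)}\quad\text{for }|r-s_i|<1,$$

and $\ell_i=0$ otherwise. The ratio $\ell_2/\ell_1$ increases where both are positive. Hence $U$ is first nonincreasing and then nondecreasing to zero. Since $U'(1)=-2A_1<0$, it remains to check $U(1)>0$.

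Polar coordinates about a boundary point give

$$U(1)=\int_0^\pi g(\varphi)(\pi-\varphi)\sin\varphi\,d\varphi=\frac{\alpha\beta}\pi\big(V(y_1)-V(y_2)\big),\qquad V(y)=\frac{y(\pi-\sin y+y\cos y)}{\sin y}.$$

This is positive, because on $(0,\pi/3]$

$$V'\sin^2y=(\pi-2\sin y)(\sin y-y\cos y)-(y^2-\sin^2y)\ \ge\ \frac{y^3}3\Big[(\pi-\sqrt3)\Big(1-\frac{y^2}{10}\Big)-y\Big]>0 .$$

*Removing the degeneracies.* We still need $G_0>0$ and, for odd $n$, $d_{j_*}>0$. Replace $(\varphi_1,\varphi_2)$ by $(\varphi_1+\eta,\varphi_2-\kappa\eta)$. Since $S_n'(\varphi_i)=0$, a change of $\mu_1$ by $O(\eta^2)$ restores $d_n=0$.

For a single step, $G_0=2TS_n'$, and $S_n''(\varphi_1)=(n-1)\sin\varphi_1>0$. So $G_0$ becomes positive at first order in $\eta$ if $\kappa>0$ is small.

For odd $n$, the derivative $S_{j_*}'$ vanishes at one of the two angles and equals $1+\cos\varphi_i>0$ at the other. So $d_{j_*}$ also becomes positive at first order.

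Conditions 1–3 and (9) now hold. Smooth the two steps monotonically, add a small difference of Gaussians whose minimum lies between them, and adjust $R$ to restore $d_n=0$. The coefficients (4), the $d_j$ (uniformly in $j$) and $U$ (in $C^1$) change arbitrarily little. The result is the required Mexican hat. ∎

## References

S. Amari (1977) Dynamics of pattern formation in lateral-inhibition type neural fields. *Biological Cybernetics* **27**, 77–87.

M. Bonacini, R. Cristoferi, I. Topaloglu (2024) Stability of the ball for attractive-repulsive energies. *SIAM Journal on Mathematical Analysis* **56**; arXiv:2207.00388.

J. H. von Brecht, D. Uminsky (2012) On soccer balls and linearized inverse statistical mechanics. *Journal of Nonlinear Science* **22**, 935–959.

S. Coombes, H. Schmidt, I. Bojak (2012) Interface dynamics in planar neural field models. *Journal of Mathematical Neuroscience* **2**, 9.

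M. G. Crandall, P. H. Rabinowitz (1973) Bifurcation, perturbation of simple eigenvalues, and linearized stability. *Archive for Rational Mechanics and Analysis* **52**, 161–180.

K. Doubrovinski, J. M. Herrmann (2007) Stability of localized patterns in neural fields. arXiv:0706.0886.

S. E. Folias, P. C. Bressloff (2004) Breathing pulses in an excitatory neural network. *SIAM Journal on Applied Dynamical Systems* **3**, 378–407.

J. M. Herrmann, H. Schrobsdorff, T. Geisel (2005) Localized activations in a simple neural field model. *Neurocomputing* **65–66**, 679–684.

C. R. Laing, W. C. Troy (2003) PDE methods for nonlocal models. *SIAM Journal on Applied Dynamical Systems* **2**, 487–516.

M. R. Owen, C. R. Laing, S. Coombes (2007) Bumps and rings in a two-dimensional neural field: splitting and rotational instabilities. *New Journal of Physics* **9**, 378.

J. Prüss, G. Simonett, R. Zacher (2009) On convergence of solutions to equilibria for quasilinear parabolic problems. *Journal of Differential Equations* **246**, 3902–3931.

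J. Rankin, D. Avitabile, J. Baladron, G. Faye, D. J. B. Lloyd (2014) Continuation of localized coherent structures in nonlocal neural field equations. *SIAM Journal on Scientific Computing* **36**, B70–B93.

S. Tabachnikov (2006) Tire track geometry: variations on a theme. *Israel Journal of Mathematics* **151**, 1–28.

J. G. Taylor (1999) Neural 'bubble' dynamics in two dimensions: foundations. *Biological Cybernetics* **80**, 393–409.

F. Wegner (2003) Floating bodies of equilibrium. *Studies in Applied Mathematics* **111**, 167–183.

H. Werner, T. Richter (2001) Circular stationary solutions in two-dimensional neural fields. *Biological Cybernetics* **85**, 211–217.
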